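# REGRESSION MODELS WITH THE SAME NEIGHBOURHOOD 'CORRELATION RATIO' CURVES

Claude

*Autonomous unpublished manuscript*

### Abstract

The neighbourhood *correlation ratio* $\eta_h^2(x)$ of Doksum and Froda is a calibrated R-squared for the regression of $Y$ on $X$, with $X$ restricted to $[x-h,x+h]$. We ask whether these ratios, given for all $x$ and $h$, determine the regression function $\mu$ and the conditional variance $\sigma^2$. We fix the law of $X$, with finite variance and a positive density on an interval, and we take $\mu$ continuous and non-constant, and $\sigma$ continuous and positive. Then $(\mu,\sigma)$ is determined up to a linear transformation of $Y$, except for an explicit four-parameter family of pairs of *twin* models. It follows that $\eta_h^2(x)$ is constant in $x$ and $h$ only in the linear homoscedastic model, with one exception: the density of $X$ is proportional to $e^{-\theta x}$, while $\mu'$ and $\sigma$ are proportional to $e^{\theta x}$. No differentiability is assumed. The classification fails if $\mu$ and $\sigma$ are allowed to jump.

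*Key words:* local R-squared, identifiability, restriction of range, characterization of linear models, functional equation.

## 1. Introduction.

For a response $Y$ and a covariate $X$, let $\mu(x)=\mathbb E[Y|X=x]$, $\sigma^2(x)=\operatorname{Var}(Y|X=x)$, and $N_h(x)=[x-h,x+h]$. Doksum and Froda, 1994, measure the explanatory power of $X$ near $x$ by

$$\eta_h^2(x)=\frac{\operatorname{Var}(\mu(X)|X\in N_h(x))}{\operatorname{Var}(\mu(X)|X\in N_h(x))+\tau_h^2(x)\,\mathbb E[\sigma^2(X)|X\in N_h(x)]},\tag{1.1}$$

where $\tau_h^2(x)=\operatorname{Var}(X|X\in N_h(x))/\operatorname{Var}X$. The factor $\tau_h^2(x)$ comes from the classical correction for restriction of range. It makes $\eta_h^2(x)$ constant, and equal to the squared correlation, in the linear homoscedastic model.

In this paper we consider the converse. Do flat curves imply a linear model? More generally, which models have the same curves?

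For smooth models, as $h\to0$, (1.1) tends to the squared correlation curve $\rho^2(x)$ of Bjerve and Doksum, 1993. This limit depends on the model only through $|\mu'(x)|/\sigma(x)$, so it does not change when $\mu'$ and $\sigma$ are multiplied by the same positive function. We show that windows of positive width remove almost all of this freedom. For a fixed design, and under the assumptions of Section 2, the curves determine both $\mu$ and $\sigma$, up to the origin, unit and sign of $Y$, unless the model belongs to an explicit family. Each member of that family shares its curves with exactly one other model.

For example, let $X$ be uniform on $(1,2)$, and let $\epsilon$ be independent of $X$, with mean $0$ and variance $1$. Then

$$Y=X(1+\epsilon)\qquad\text{and}\qquad Y=X^{-2}(1+2\epsilon)$$

have the same $\eta_h^2(x)$ for every $x$ and $h$. The linear homoscedastic model has such a twin exactly when the design is exponential, possibly truncated or reflected.

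The work on restriction of range deals with a related matter. Gross, 1982, observed that departures from linearity and from homoscedasticity can offset each other in the corrected product-moment correlation, and Holmes, 1990, computed the effect of specific departures. These results concern a given selection rule. For the *correlation ratio*, Proposition 3.3 lists all the models in our class in which the offset is exact on every interval.

The closest uniqueness results known to us concern means. Ruiz and Navarro, 1996, recover a continuous law from the function $\mathbb E[X|a\le X\le b]$. In the equality problem for two-variable Bajraktarević means there is, as here, an obvious equivalence together with exceptional solutions built from quadratic polynomials. That problem was solved by Losonczi, 1999, with six derivatives, and by Páles and Zakaria, 2023, with one. We borrow their general plan: obtain smoothness on a subinterval, expand near the diagonal, and extend. Their results do not apply to (1.1), whose numerator is a variance. To handle it we use the classical lift of a null curve to a quadric (see Bryant, 2019, Section 4).

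Section 2 reduces the question to a functional equation. The results are in Section 3 and the examples in Section 4. Section 5 gives the steps of the classification, which are proved in the *Appendix*.

## 2. A Functional Equation for Equal Curves.

The law of $X$ is fixed throughout. A *model* is a pair $(\mu,\sigma)$ subject to the following conditions.

**Assumptions.**

1) $X$ has finite variance and a density $f$ which is positive on an open interval $\mathcal I$, bounded or not, and zero elsewhere;
2) $\mu$ and $\sigma$ are continuous on $\mathcal I$, and $\sigma>0$;
3) $\mu$ is not constant.

Two models *have the same curves* if their values of $\eta_h^2(x)$ agree whenever $N_h(x)\subset\mathcal I$. They are *equivalent* if $\mu_2=\alpha+\beta\mu_1$ and $\sigma_2=|\beta|\sigma_1$ for some $\alpha$ and some $\beta\ne0$. Equivalent models have the same curves.

By (1.1), knowing $\eta_h^2(x)$ is the same as knowing

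$$\frac{\operatorname{Var}(\mu(X)|X\in N_h(x))}{\mathbb E[\sigma^2(X)|X\in N_h(x)]}.\tag{2.1}$$

Let $F$ be the distribution function of $X$, and regard $\mu$ and $\sigma$ as functions of $u=F(x)\in(0,1)$. Let $M,Q,S$ be primitives of $\mu,\mu^2,\sigma^2$ with respect to $u$. Write $\Delta M=M(b)-M(a)$, and similarly for other functions, and put

$$K(a,b)=(b-a)\Delta Q-(\Delta M)^2 .\tag{2.2}$$

Then $K/(b-a)^2$ is the variance of $\mu$ on $[a,b]$. Therefore two models have the same curves if and only if

$$K_1\,\Delta S_2=K_2\,\Delta S_1\qquad\text{for all }a,b.\tag{2.3}$$

## 3. Models with the Same Curves.

Let $P$ be a polynomial of degree at most two which is positive on $(0,1)$, let $c>0$, and let $s$ be a primitive of $1/P$. The *twins* with parameters $(P,c)$ are the two models defined, up to equivalence, by

$$\frac{d\mu_\pm}{du}=P^{-3/2}e^{\pm cs},\qquad \sigma_\pm=P^{-1/2}e^{\pm cs}.\tag{3.1}$$

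They are not equivalent to each other, since $\sigma_+/\sigma_-$ is strictly increasing. Our main result is the following.

**Proposition 3.1.** *Under Assumptions 1)–3), two models have the same curves if and only if they are equivalent, or they form a pair of twins (3.1).*

A twin determines its parameters: $P=\sigma/|d\mu/du|$, and $\pm c$ is the derivative of $\log(P^{1/2}\sigma)$ with respect to $s$. Moreover $S_\pm=\pm e^{\pm2cs}/(2c)$. So if both twins have $\mathbb EY^2<\infty$, then $s$ is bounded, $P$ is positive on $[0,1]$, and $\mu_\pm$ are bounded. We obtain:

**Corollary 3.2.** *Under Assumptions 1)–3), and up to equivalence:*

*a) at most two models have given curves;*

*b) a model whose regression function is not strictly monotone is determined by its curves;*

*c) among models with $\mathbb EY^2<\infty$, a model with unbounded regression function is determined by its curves.*

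Part b) covers the quadratic and 'bump' models studied by Doksum and Froda, 1994. We next answer the question about flat curves.

**Proposition 3.3.** *Under Assumptions 1)–3), $\eta_h^2(x)$ has the same value for all $N_h(x)\subset\mathcal I$ if and only if one of the following holds:*

*a) $\mu$ is linear and $\sigma$ is constant;*

*b) for some $\theta\ne0$, $\beta\neq 0$, $\gamma>0$ and $\alpha$, we have, on $\mathcal I$,*

$$f(x)\propto e^{-\theta x}\ \text{ a.e.},\qquad \mu(x)=\alpha+\beta e^{\theta x},\qquad \sigma(x)=\gamma e^{\theta x}.$$

In case b), $\mathbb EY^2$ is finite exactly when $\mathcal I$ is bounded. Letting the window grow then shows that the common value is the global *correlation ratio* $\eta^2$. Thus the calibration is exact on every interval, although the model is neither linear nor homoscedastic.

**Remark 3.1.** Both regressions in (3.1) are increasing, so attaching the sign of the slope to $\eta_h(x)$ does not separate the twins. The ratio $\sigma(x_1)/\sigma(x_2)$ at any two distinct points does separate them.

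**Remark 3.2.** If $\mu_1$ is constant on no interval, it is enough that the curves agree for all $h$ below some $h_0>0$. Indeed, Proposition 3.1 applies on every short interval, and the alternative which holds, together with its constants, must be the same on overlapping intervals.

## 4. Examples.

In this section $\epsilon$ is independent of $X$, with mean $0$ and variance $1$, and $\gamma>0$.

**Example 4.1** Let $X$ be uniform and $P$ constant. The twins are

$$Y=e^{\theta X}(1+\gamma\epsilon)\qquad\text{and}\qquad Y=-e^{-\theta X}(1+\gamma\epsilon),\qquad\theta>0.$$

For both, (2.1) equals $[1-\tanh(\theta h)/(\theta h)]/\gamma^2$. The curves cannot tell accelerating growth with increasing noise from saturating growth with decreasing noise.

**Example 4.2** Let $X$ be uniform on $(1,2)$ and $P=\gamma x$. For $q\ne0,-\frac12,-1$, the twin of $Y=X^q(1+\gamma q\epsilon)$ is obtained by replacing $q$ with $-1-q$. For $q=1$ and $q=-2$, (2.1) equals $h^2/[\gamma^2(3x^2+h^2)]$. The remaining pair is $Y=\log X+\gamma\epsilon$ and $Y=X^{-1}(1+\gamma\epsilon)$.

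**Example 4.3** Finally we show that continuity cannot be dropped. Let $X$ be uniform on $(1,2)$, and let $\theta(x)$ be *any* measurable function with values in $\{2,\frac23\}$. Put $M(x)=\exp\int_1^x\theta(t)\,dt/t$ and

$$\mu_1=\sigma_1=\theta M/x,\qquad \mu_2=(1-\theta)/M,\qquad \sigma_2=\theta/M .$$

Since $\theta^2=\frac43(2\theta-1)=4(1-\theta)^2$, the primitives are

$$M_1=M,\qquad Q_1=S_1=\frac{4M^2}{3x},\qquad M_2=\frac xM,\qquad 4Q_2=S_2=-\frac{4x}{3M^2}.$$

The elementary identity

$$(b-a)\,\Delta(M^2/x)+\frac{[bM(a)-aM(b)]^2}{ab}=(\Delta M)^2\tag{4.1}$$

shows that $K_2$ and $\Delta S_2$ are obtained from $K_1$ and $\Delta S_1$ on multiplying by the same factor, $ab/[M(a)M(b)]^2$. Hence (2.3) holds. The models are not equivalent, because $\sigma_2/\sigma_1=x/M^2$ is strictly decreasing. So, when jumps are allowed, there are exceptional pairs which depend on an arbitrary measurable set.

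## 5. Solution of the Functional Equation.

From now on we write $x$ for the uniform variable $u$, and let it range over an arbitrary open interval $I$. We put $g_i=\mu_i'$ when this derivative exists, and $\lambda=\sigma_2/\sigma_1$. The first lemma produces the twins.

**Lemma 5.1.** *Let $P$ be any smooth positive function, and let $c\ne0$. The two models (3.1) satisfy (2.3) if and only if $P'''=0$.*

In the remaining lemmas, two models satisfying Assumptions 2), 3) and equation (2.3) are given.

**Lemma 5.2.** *If one of $\lambda,\mu_1,\mu_2$ is constant on some interval, then the models are equivalent on $I$.*

Suppose, then, that the models are not equivalent. Consider the $C^1$ curve

$$z(x)=(x,M_1,Q_1,S_1,M_2,Q_2,S_2)\in\mathbb C^7 .$$

Inside any given interval, choose an open interval $J$ for which the Zariski closure $V$ of $z(J)$ is minimal. This is possible because descending chains of algebraic sets terminate.

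Every subinterval of $J$ has the same closure. Hence $V$ is irreducible, and by shrinking $J$ we can make $z(J)$ avoid any proper algebraic subset of $V$, such as its singular set. We shall shrink $J$ freely. Equation (2.3) is polynomial in $z(a)$ and $z(b)$, so it holds on $V\times V$.

**Lemma 5.3.** *For $i=1,2$, the functions $x,M_i,Q_i$ are algebraically dependent on $V$. The curve $z$ is real analytic on a subinterval of $J$.*

**Lemma 5.4.** *The differentials $dS_1$ and $dS_2$ are proportional on $V$.*

**Lemma 5.5.** *The models are twins on a subinterval of $J$.*

**Lemma 5.6.** *The models are twins on all of $I$.*

Proposition 3.1 follows from Lemmas 5.1 and 5.6.

## 6. Appendix.

We first record three facts about $K$, and then give the proofs.

*1. Projective changes.* By (4.1), the substitution

$$(x,M,Q,S)\mapsto(-1/x,\ M/x,\ Q-M^2/x,\ S)$$

replaces $K$ by $K/(ab)$. It preserves the relation $Q'=(M')^2$, the new regression function being $x\mu-M$. The substitution $(x,M,Q,S)\mapsto(\kappa x+\kappa',\kappa^{1/2}M,Q,S)$ also preserves this relation, and multiplies $K$ by $\kappa$. So (2.3) is preserved by every increasing fractional linear change of $x$, away from its pole. For smooth models, with $P=\sigma/|g|$, the quantities $\sigma^2dx$ and $dx/P$ are unchanged. The ratio $\lambda$ is always unchanged.

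*2. Expansions.* Let the model be smooth, with $g\ne0$, and put $v=g'/g$ and $\delta=b-a$. Taylor's formula at the midpoint of $[a,b]$ gives

$$K=\frac{g^2\delta^4}{12}\Big[1+\Big(\frac{v'}{20}+\frac{v^2}{15}\Big)\delta^2+O(\delta^3)\Big],\qquad \Delta S=\sigma^2\delta\Big[1+\frac{(\sigma^2)''}{24\sigma^2}\delta^2+O(\delta^3)\Big].\tag{6.1}$$

With the coefficients evaluated at $a$ instead,

$$\frac1K=\frac{12}{g^2\delta^4}\Big[1-v\delta+\frac{13v^2-9v'}{30}\delta^2+O(\delta^3)\Big].\tag{6.2}$$

*3. Ranks.* Let $\Gamma=(1,x,M,Q,xQ-M^2)$, and let $E$ be the span of its components. Expanding (2.2) gives $K(a,b)=\langle\Gamma(a),\Gamma(b)\rangle$ for a fixed nondegenerate symmetric form on $\mathbb C^5$.

The *rank* of a kernel $k$ is the dimension of the span of the functions $k(\cdot,b)$. A smooth kernel which vanishes to exact order $j$ on the diagonal has rank at least $j+1$, because its derivatives in $b$ of orders $0,\dots,j$ vanish at $b$ to different orders. Thus, for a smooth model with $g\neq0$, $K$ has rank $5$, $\dim E=5$, and

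$$N=K/\Delta S$$

has rank at least $4$. Under (2.3) the two models have the same $N$.

**Proof of Lemma 5.1.** Let $D=d/dx$. The operator $D^2g^{-1}Dg^{-1}D^2$ annihilates the components of $\Gamma$. Hence $E/g$ is the solution space of the monic fifth order operator

$$L=gD^2g^{-1}Dg^{-1}D^2g .$$

As a function of $b$, $\widehat K=K/[g(a)g(b)]$ is the unique solution which equals $\delta^4/12+O(\delta^5)$ near $a$, and these solutions span $E/g$. So $\widehat K$ and $L$ determine each other.

Since $\Delta S_\pm=e^{\pm c[s(a)+s(b)]}\sinh(c\,\Delta s)/c$, equation (2.3) says that $\widehat K_+=\widehat K_-$, that is, $L_+=L_-$. Put $\partial=d/ds=PD$ and $T=P'^2/4-PP''/2$. Then $D^2=P^{-3/2}(\partial^2-T)P^{-1/2}$ as operators, and therefore

$$L_\pm=P^{-3}\,[(\partial\mp c)^2-T]\;\partial\;[(\partial\pm c)^2-T]\,P^{-2}.\tag{6.3}$$

It follows that $L_+-L_-=4cP^{-3}(\partial^2T-T\partial^2)P^{-2}$. This operator vanishes if and only if $T$ is constant, and $T'=-PP'''/2$. □

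**Proof of Lemma 5.2.** By (2.3), $\mu_1$ and $\mu_2$ are constant on the same intervals.

*Step 1: $\lambda$ is constant in a neighbourhood of each maximal interval of constancy of $\mu_1$.* Such an interval has an endpoint in $I$, by Assumption 3). By reflection it is enough to treat a right endpoint, which we take to be $0$. Let $a<0$ range over the interval, and arrange that $\mu_i=M_i=Q_i=0$ there and $S_i(0)=0$. For $b>0$ we have $Q_i(b)>0$ and

$$K_i(a,b)=Q_i(b)[t_i(b)-a],\qquad t_i(b)=b-M_i(b)^2/Q_i(b)\in[0,b].$$

Letting $b\downarrow0$ in (2.3) gives $Q_2(b)/Q_1(b)\to S_2(a)/S_1(a)$. So this ratio does not depend on $a$, and after rescaling one model $S_1(a)=S_2(a)=S(a)$.

Let $O=\{b>0:S_1(b)\ne S_2(b)\}$. If $O$ is empty we are done. Otherwise (2.3), with one fixed $b\in O$, shows that $S(a)$ is fractional linear in $a$. After a projective change we may suppose that $S(a)=a$. For $b$ in some interval $(0,\varepsilon)$, equation (2.3) becomes a polynomial identity in $a$:

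$$Q_1(b)[t_1(b)-a][S_2(b)-a]=Q_2(b)[t_2(b)-a][S_1(b)-a].$$

Hence $Q_1=Q_2$ and $\mu_2^2=\mu_1^2$ on $(0,\varepsilon)$, and $S_i=t_i$ on $O\cap(0,\varepsilon)$.

On a component of $\{\mu_1\ne0\}\cap(0,\varepsilon)$ we have $\mu_2=\pm\mu_1$ with a fixed sign. If $b'$ is its left endpoint, then $K_1(b',b)=K_2(b',b)>0$, so $\sigma_1=\sigma_2$ on the component. At a point of $O\cap(0,\varepsilon)$ where $\mu_1=0$ we have $\sigma_i^2=t_i'=1$. Thus $(S_1-S_2)^2$ has zero derivative on $(0,\varepsilon)$, and $S_1=S_2$ there.

*Step 2: the models are equivalent on any interval where $\lambda$ is constant.* Rescale so that $\lambda=1$; then $K_1=K_2$. Put $W=K/(b-a)$. For $a<b<d$ the two-group ANOVA identity is

$$W(a,d)-W(a,b)-W(b,d)=(b-a)(d-b)(d-a)\,M[a,b,d]^2,$$

where $M[a,b,d]$ is the second divided difference. So on every triple of points one of $A=M_1-M_2$ and $B=M_1+M_2$ has zero second divided difference.

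Suppose $A[a,b,d]\ne0$. Then $B$ agrees with an affine function at $a,b,d$. If it differed from this function at a point $e$, we would have $A[a,b,e]=A[a,d,e]=0$, and hence $A[a,b,d]=0$. Therefore $A$ or $B$ is affine, as required.

*Step 3: a maximal interval of constancy of $\lambda$ is all of $I$.* Suppose that it has a right endpoint $0\in I$. By Step 2 we may assume that the two models and their primitives coincide on it, and that $\mu,M,Q,S$ vanish at $0$.

There are points $b\downarrow0$ with $S_1(b)\ne S_2(b)$. For these, and for $a<0$ in the interval,

$$N(a,b)=\frac{K_2(a,b)-K_1(a,b)}{S_2(b)-S_1(b)}$$

is a linear combination of $1$, $a$ and $M(a)$. The same is true of the limit $N(a,0)$. Both $N(a,0)$ and $M(a)$ are $o(a)$, so for some constant $\kappa$

$$\frac{M(a)^2-aQ(a)}{S(a)}=N(a,0)=\kappa M(a).$$

If $\kappa=0$, then $\mu$ is constant to the left of $0$. Otherwise put $m(a)=\max_{[a,0]}|\mu|$. Differentiating, and using $\sigma(0)>0$, we get $m(a)\le Cm(a)^2$ near $0$. Since $m(a)\to0$, again $\mu$ is constant on some $[a,0]$. Step 1 now makes $\lambda$ constant in a neighbourhood of $0$, contrary to maximality. □

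**Proof of Lemma 5.3.** On the tangent spaces of $V$ consider the quadratic forms $\Theta_i=dx\,dQ_i-dM_i^2$. Letting $b$ tend to $a$ in $V$, the terms of third order in (2.3) give the identity of cubic forms

$$\Theta_1\,dS_2=\Theta_2\,dS_1 .\tag{6.4}$$

Suppose that $x,M_1,Q_1$ are algebraically independent. Near a generic point they are then part of a coordinate system, and $\Theta_1$ is irreducible. By (6.4), $\Theta_2=\ell^2\Theta_1$ and $dS_2=\ell^2dS_1$ for a holomorphic function $\ell$. With a suitable sign of $\ell$ and a holomorphic function $A$, this gives

$$dM_2=\ell\,dM_1+A\,dx,\qquad dQ_2=\ell^2dQ_1+2\ell A\,dM_1+A^2dx .$$

By the first equation $\ell$ and $A$ depend only on $(x,M_1)$. Since the second form is closed, $\ell$ is constant. Then $S_2-\ell^2S_1$ is constant on $V$, contrary to Lemma 5.2. The same argument applies to the second model.

Let $G$ be a nonzero polynomial of least degree with $G(x,M_1,Q_1)=0$ on $V$. Its gradient does not vanish on a subinterval, where

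$$G_x+G_M\mu_1+G_Q\mu_1^2=0 .$$

On a smaller interval $\mu_1$ is a simple root of this equation, or of its derivative with respect to $\mu_1$. By continuity and the implicit function theorem, $\mu_1$ is an analytic function of $(x,M_1,Q_1)$. Thus $(M_1,Q_1)$ solves an analytic differential equation and is analytic. The same holds for $(M_2,Q_2)$.

Now $K_2/K_1=\Delta S_2/\Delta S_1$ is analytic in $b\ne a$, and it is not constant in $a$, by Lemma 5.2. Two suitable values of $a$ give a nonsingular linear system for $S_1(b),S_2(b)$ with analytic coefficients. □

From now on $z$ is analytic on $J$, and, after changes of sign, $g_1,g_2>0$ there.

**Proof of Lemma 5.4.** Suppose not. Near a point of the arc choose holomorphic coordinates $(S_1,S_2,y)$ on $V$, where $y$ is a vector, possibly empty. On the arc $y=y(S_1)$. Restrict everything to the surface $y=y(S_1)$, a bidisc with coordinates $(S_1,S_2)$. By (2.3), $N$ is holomorphic there. Since the surface contains a piece of the arc, $K_1$ and $K_2$ have rank $5$, and $N$ has rank at least $4$. These ranks do not change when the bidisc is made smaller.

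If $S_1(a)=S_1(b)$, then $K_1(a,b)=0$. So, along a line $S_1=\text{const}$, the vectors $\Gamma_1(b)$ span a totally isotropic subspace of $\mathbb C^5$, which has dimension at most $2$. Hence the functions $\xi(b)=N(\cdot,b)$ span at most two dimensions along such a line. The same is true along a line $S_2=\text{const}$.

They span exactly two dimensions along a generic line of either family. Otherwise one line of the other family would span all the $\xi(b)$, and $N$ would have rank at most $2$. It follows that two generic lines of the same family span all the $\xi(b)$. So $N$ has rank $4$, and $\xi$ maps the coordinate lines to two families of skew lines in projective $3$-space, each line meeting those of the other family.

Such families are the two rulings of a smooth quadric (Hilbert and Cohn-Vossen, 1952, §3). In a suitable basis, therefore,

$$\xi=H\cdot(1,\varphi,\psi,\varphi\psi),$$

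where $H$ is a scalar function, and $\varphi=\varphi(S_1)$ and $\psi=\psi(S_2)$ are not constant. Since $N$ is antisymmetric,

$$N(a,b)=H(a)H(b)\,[\,B\,\Delta\varphi+A\,\Delta\psi\,].$$

Here $A$ is a symmetric bilinear form in $(1,\varphi(a))$ and $(1,\varphi(b))$, and $B$ is one in $(1,\psi(a))$ and $(1,\psi(b))$. We may make fractional linear changes of $\varphi$ and $\psi$, absorbing the denominators in $H$.

If $A$ and $B$ were both degenerate, such changes would make them constants, and $N$ would have rank at most $2$. So one of them, say $B$, is nondegenerate, and we may take $B=\psi(a)+\psi(b)$. Then

$$K_1=N\Delta S_1=H(a)H(b)\,[\,\psi(b)C(a,b)+\psi(a)C(b,a)\,],\qquad C=(A+\Delta\varphi)\Delta S_1 .$$

The kernel $C$ depends only on the $S_1$ coordinates, while $\psi$ is a non-constant function of $S_2$. Hence the rank of $K_1$ is twice that of $C$, and cannot be $5$. If $A$ is the nondegenerate form, use $K_2$ instead. □

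**Proof of Lemma 5.5.** Insert (6.1) in (2.3). The leading terms show that $P=\sigma_i/g_i$ is the same for both models. The next terms show that $v_i'+3v_i^2+10v_iP'/P$ is also the same. Put

$$w=v_2-v_1=\lambda'/\lambda,\qquad \Phi=P^2\sigma_1^2\sigma_2^2=P^6g_1^2g_2^2 .$$

By Lemma 5.2 we may assume $w\ne0$. We obtain

$$w'/w=-3(v_1+v_2)-10P'/P,\tag{6.5}$$

and hence

$$P^2w^2\Phi^3=\text{const}\ne0 .\tag{6.6}$$

It is enough to prove that $\Phi$ is constant. For then $Pw=d\log\lambda/ds$ is a nonzero constant, say $-2c$, and $g_1g_2\propto P^{-3}$. The models therefore have the form (3.1), and $P'''=0$ by Lemma 5.1.

*Case 1: $\dim V\ge2$.* By Lemma 5.4 and (6.4), $dS_2=\Lambda\,dS_1$ and $\Theta_2=\Lambda\Theta_1$, where $\Lambda=\lambda^2$ on the arc. By Lemma 5.3, $\Theta_1$ has constant rank at most $2$ near a generic point of the arc. So it is zero, or a product of two nonvanishing holomorphic one-forms, one of which annihilates $z'$. In either case $z'$ extends to a local holomorphic vector field on $V$ on which $dx=1$ and $\Theta_1=\Theta_2=0$.

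Choose a one-parameter family $z(x,\varepsilon)$ of its integral curves, with $z(x,0)=z(x)$ and $\dot z\ne0$. The dot denotes the derivative in $\varepsilon$ at $0$. Put

$$\alpha_i=\dot M_i,\qquad\beta_i=\dot Q_i-2\mu_i\alpha_i,\qquad\zeta_i=\dot S_i .$$

Each curve satisfies $Q_i'=(M_i')^2$, whence $\beta_i'=-2g_i\alpha_i$. Also $\Theta_i(tz'+\dot z)=t\beta_i-\alpha_i^2$ for all $t$, so that

$$\beta_2=\lambda^2\beta_1,\qquad\alpha_2^2=\lambda^2\alpha_1^2,\qquad\zeta_2=\lambda^2\zeta_1 .\tag{6.7}$$

Differentiating $\log N$ in its first argument, in the direction $\dot z(a)$, shows that

$$\frac{-\delta\beta_i+2\alpha_i(\Delta M_i-\delta\mu_i)}{K_i}+\frac{\zeta_i}{\Delta S_i}\tag{6.8}$$

does not depend on $i$. Here $\alpha_i,\beta_i,\zeta_i,\mu_i$ are evaluated at $a$.

If $\beta_1\equiv0$, then all $\alpha_i,\beta_i$ vanish and $\zeta_1\ne0$. Then (6.8) gives $\Delta S_2=\lambda(a)^2\Delta S_1$, contrary to Lemma 5.2. So we may assume $\beta_1\ne0$. Put $e_i=\beta_i'/(2\beta_i)=-g_i\alpha_i/\beta_i$. By (6.7), $e_2^2=e_1^2$ and $e_2-e_1=w\neq0$, and therefore $e_2=-e_1=w/2$.

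By (6.2), the expression (6.8) equals

$$-\frac{12\beta_i}{g_i^2\delta^3}\Big[1+(e_i-v_i)\delta+\frac{13v_i^2-9v_i'-20v_ie_i}{30}\,\delta^2\Big]+\frac{\zeta_i}{\sigma_i^2\delta}+O(1).$$

The factors $\beta_i/g_i^2$ and $\zeta_i/\sigma_i^2$ do not depend on $i$. Comparing the coefficients of $1/\delta$ gives $w'/w=(v_1+v_2)/3$. Together with (6.5) this yields $v_1+v_2=-3P'/P$, that is, $\Phi'=0$.

*Case 2: $\dim V=1$.* Now the coordinates of $z$, and hence $g_i,\sigma_i^2,P^2,w,\Phi$, are meromorphic on the compact Riemann surface of $V$. It suffices to show that $\Phi$ has no zero.

Suppose that it has one. After a complex translation or an inversion of $x$, we have $x=0$ at that point. Expand in Puiseux series, on a fixed branch over small $x>0$. Write $A\sim x^m$ if $A/x^m$ has a finite nonzero limit. Define $q_1\le q_2$ (relabelling the models if necessary), $k$ and $l$ by

$$g_i\sim x^{q_i-1},\qquad P^2\sim x^{2-k},\qquad w\sim x^{l-1},$$

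and put $r_i=2q_i+1-k$. Note that $l=0$ if $q_1<q_2$, and $l>0$ if $q_1=q_2$. The derivative of a Puiseux series has no term in $1/x$. So, after adjusting additive constants,

$$\mu_i\sim x^{q_i},\qquad M_i\sim x^{q_i+1},\qquad Q_i\sim x^{2q_i+1},\qquad S_i\sim x^{r_i},$$

and all these exponents are nonzero. From (6.6), and from the vanishing of $\Phi\sim x^{r_1+r_2-k}$, we get

$$4k=2l+3(r_1+r_2),\qquad r_1+r_2>2l .\tag{6.9}$$

In particular $k>0$ and $r_2>0$.

Fix a generic $b$ and let $a\to0$. The second model gives $N\to[bQ_2(b)-M_2(b)^2]/S_2(b)\ne0$. If $r_1<0$, the first model would give $N=O(a^{-r_1}+a^k)\to0$. Hence $r_1>0$.

Next take $a=t\varepsilon$ and $b=\varepsilon$, with $0<t<1$, and let $\varepsilon\to0$. Then $P(\varepsilon)^2\varepsilon^{-2}N/(b-a)$, computed from model $i$, tends to $\Psi_{q_i,q_i}(t)$, where

$$\Psi_{m,n}(t)=\frac{r}{mn(1-t^{r})}\left[\frac{1-t^{m+n+1}}{m+n+1}-\frac{(1-t^{m+1})(1-t^{n+1})}{(m+1)(n+1)(1-t)}\right],\qquad r=m+n+1-k .$$

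If $l>0$, rescale one model so that $\lambda\to1$. Then $g_2+g_1\sim x^{q_1-1}$ and $g_2-g_1\sim x^{q_1+l-1}$, with $q_1+l\ne0$. We may also compute $N$ as $(K_2-K_1)/\Delta(S_2-S_1)$. The numerator is $(b-a)^2$ times the covariance of $\mu_2+\mu_1$ and $\mu_2-\mu_1$ on $[a,b]$, and the denominator is $\int_a^bP^2(g_2+g_1)(g_2-g_1)$. So the same limit equals $\Psi_{q_1,q_1+l}(t)$.

Writing $q=q_1$, we have shown that

$$\Psi_{q,q}=\Psi_{m,n},\qquad (m,n)=\begin{cases}(q_2,q_2)&\text{if }l=0,\\ (q,q+l)&\text{if }l>0.\end{cases}\tag{6.10}$$

On the right side $r>r_1$. If $r_1<1$, then all the other positive exponents in (6.10) exceed $r_1$, since $2q+1>r_1$ and $q+1$ is the average of $1$ and $2q+1$. The term $t^{r_1}$ on the left would be unmatched. Thus $r_1\ge1$, and $q>0$.

At $t=0$ we now have

$$\Psi_{m,n}(0)=\frac r{(m+1)(n+1)(m+n+1)},\qquad\frac{\Psi_{m,n}'(0)}{\Psi_{m,n}(0)}=\mathbf 1_{\{r=1\}}-\frac{m+n+1}{mn}.$$

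The last fraction is strictly decreasing in $m$ and $n$. So (6.10) forces $r_1=1$, $k=2q$, and

$$\frac{2q+1}{q^2}-\frac{m+n+1}{mn}=1 .\tag{6.11}$$

If $l>0$, then (6.9) gives $l=4q-3$, and (6.11) becomes $(q-1)^2(5q+3)=0$. Hence $l=r_1=r_2=1$, which contradicts the inequality in (6.9).

If $l=0$, then (6.9) gives $q_2=7q/3-1$, and $q_2>q$ means that $q>3/4$. Equality of the values at $t=0$ in (6.10) gives

$$0=9(8q-3)(q+1)^2(2q+1)-49q^2(14q-3)=(4q-3)\,[\,36q(q-1)^2+(2q-3)^2\,].$$

The right side is positive, a contradiction. □

**Proof of Lemma 5.6.** Since $J$ could be chosen inside any interval, Lemma 5.5 shows that every interval contains one on which the models are twins. Take one such pair, with the first model corresponding to the sign $+$, and now let $J$ be the maximal open interval on which its formulas hold.

Suppose that $J$ has an endpoint $b_0\in I$. As $\sigma_1\sigma_2\propto1/P$ on $J$, we have $P(b_0)>0$. It suffices to prove that both models are analytic near $b_0$.

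Put $y=e^{2cs}$, and normalize so that $S_1=y$ and $S_2=-1/y$ on $J$. Let $E_1,E_2$ be the spaces $E$ of the two models on $J$, and let $\omega^2=T$. By (6.3), $P^{-1/2}E_1$ is the solution space of an equation with constant coefficients in $s$, whose characteristic roots, with multiplicity, are

$$\omega,\quad-\omega,\quad c,\quad2c+\omega,\quad2c-\omega .\tag{6.12}$$

The roots for $E_2$ are the negatives of these, and $E_1=yE_2$.

*Step 1: $S_1S_2=-1$ near $b_0$.* Otherwise there is an interval $J'$, as close to $b_0$ as we wish, on which the positive numbers $y_1=S_1(b)$ and $y_2=-1/S_2(b)$ differ. For $b\in J'$ regard $k_i=K_i(\cdot,b)\in E_i$ and $n=N(\cdot,b)$ as functions on $J$. Then

$$k_1=(y_1-y)\,n,\qquad yk_2=(1-y/y_2)\,n .\tag{6.13}$$

Both belong to $E_1$. Hence so do $n$ and $yn$, and $n\in U=E_1\cap E_2$. Since $J'$ contains an interval where the models are twins, the functions $k_1$ span $E_1$. Thus $E_1=U+yU$.

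The roots for $U$ are $\pm\omega$, together with those common to $\{c,2c\pm\omega\}$ and $\{-c,-2c\pm\omega\}$. They are symmetric about $0$, and multiplication by $y$ adds $2c$ to them. So $E_1=U+yU$ requires that $c$ be a root for $U$, and that $\dim U\ge3$. If $\omega=\pm c$, then $\dim U=2$. The only other possibility is $\omega=\pm3c$.

In that case $P$ has positive discriminant $4T=36c^2$, and a projective change makes $P=6cx$, with $x>0$. Rescale $y$, pass to equivalent models, and multiply both $S_i$ by a common constant, which does not affect (2.3). We may then assume that on $J$

$$x=y^3,\qquad(M_1,Q_1,S_1)=\Big(\frac{3y^2}2,\ 3y,\ y\Big),\qquad(M_2,Q_2,S_2)=\Big(\frac{3y}2,\ -\frac3{4y},\ -\frac1y\Big).$$

With $M_i,Q_i$ now denoting the values at $b\in J'$,

$$\begin{aligned}k_1&=\tfrac34y^4-Q_1y^3+3M_1y^2-3by+(bQ_1-M_1^2),\\ yk_2&=-Q_2y^4-3y^3+3M_2y^2+(bQ_2-M_2^2)y+\tfrac34b .\end{aligned}$$

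By (6.13), $n$ is a cubic in $y$. The four coefficients above which do not involve $M_i,Q_i$ give

$$n=-\tfrac34\,[\,y^3-3y_2y^2+(3b/y_1)y-b\,].$$

Four further coefficients give

$$Q_1=\tfrac34(y_1+3y_2),\quad M_1=\tfrac34\Big(\frac b{y_1}+y_1y_2\Big),\quad Q_2=-\frac3{4y_2},\quad M_2=\tfrac34\Big(\frac b{y_1y_2}+y_2\Big).$$

The last two coefficients then reduce to $(b-y_1^2y_2)^2=0$ and $(b-y_1y_2^2)^2=0$. Hence $y_1=y_2$, a contradiction.

*Step 2: analyticity at $b_0$.* By Step 1 and (2.3), $K_1(a,b)=S_1(a)S_1(b)K_2(a,b)$ on the union of $J$ and a neighbourhood of $b_0$. Letting $a$ vary in $J$, we see that $S_1\Gamma_2$ is a fixed linear transform of $\Gamma_1$ on this set. In particular

$$S_1=G_0(x,M_1,Q_1),\qquad xS_1=G_1(x,M_1,Q_1),$$

where $G_0,G_1$ are linear combinations of $1,x,M,Q,xQ-M^2$. So $G=G_1-xG_0$ vanishes along the first model, and

$$G_x+G_M\mu_1+G_Q\mu_1^2=0 .\tag{6.14}$$

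Along a smooth model, any such linear combination $H$ has second derivative $g\,(H_M+2\mu H_Q)$. Therefore, on $J$,

$$G_M+2\mu_1G_Q=\frac{(xS_1)''-xS_1''}{g_1}=2P\sigma_1 .$$

By continuity $\mu_1(b_0)$ is a simple root of (6.14). As in the proof of Lemma 5.3, $M_1$ and $Q_1$ are analytic near $b_0$. Then so are $S_1$, $S_2$ and $\Gamma_2$. The formulas for the twins thus hold beyond $b_0$, contrary to maximality. □

**Proof of Proposition 3.3.** We return to the original covariate $x$, with $u=F(x)$. Case a) clearly gives a constant. In case b), put $k=\theta h$. Conditionally on $X\in N_h(x)$,

$$\mathbb Ee^{2\theta X}=e^{2\theta x},\qquad\mathbb Ee^{\theta X}=\frac{k\,e^{\theta x}}{\sinh k},\qquad\operatorname{Var}X=\frac1{\theta^2}\Big(1-\frac{k^2}{\sinh^2k}\Big).$$

Hence (2.1) is $\beta^2\theta^2/\gamma^2$ times the conditional variance of $X$, and (1.1) is constant.

Conversely, a constant value of $\eta_h^2(x)$ lies in $(0,1)$, by Assumptions 2) and 3). So the model has the same curves as the linear model with $\mu(x)=x$ and a suitable constant $\sigma_0$. If a) fails, Proposition 3.1 shows that the two are twins.

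In (3.1), a constant $\sigma_\pm$ means that $P'=\pm2c$. For the linear model $P=\sigma_0\,du/dx$. It follows that $P(F(x))$ and $F'(x)$ are proportional to $e^{-\theta x}$, with $\theta=\mp2c/\sigma_0$. The other twin has $\sigma\propto1/P$ and $d\mu/du\propto1/P^2$. So $\sigma$ and $d\mu/dx$ are proportional to $e^{\theta x}$, which is b). □

## BIBLIOGRAPHY

BJERVE, S. AND DOKSUM, K. (1993), "Correlation curves: measures of association as functions of covariate values," *Annals of Statistics,* **21**, 890-902.

BRYANT, R. L. (2019), "Notes on projective, contact, and null curves," arXiv:1905.06117.

DOKSUM, K. AND FRODA, S. (1994), "Neighbourhood 'correlation ratio' curves," Technical Report No. 412, Department of Statistics, University of California, Berkeley.

GROSS, A. L. (1982), "Relaxing the assumptions underlying corrections for restriction of range," *Educational and Psychological Measurement,* **42**, 795-801.

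HILBERT, D. AND COHN-VOSSEN, S. (1952), *Geometry and the imagination,* New York: Chelsea.

HOLMES, D. J. (1990), "The robustness of the usual correction for restriction in range due to explicit selection," *Psychometrika,* **55**, 19-32.

LOSONCZI, L. (1999), "Equality of two variable weighted means: reduction to differential equations," *Aequationes Mathematicae,* **58**, 223-241.

PÁLES, ZS. AND ZAKARIA, A. (2023), "On the equality problem of two-variable Bajraktarević means under first-order differentiability assumptions," *Aequationes Mathematicae,* **97**; arXiv:2112.07396.

RUIZ, J. M. AND NAVARRO, J. (1996), "Characterizations based on conditional expectations of the doubled truncated distribution," *Annals of the Institute of Statistical Mathematics,* **48**, 563-572.
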